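\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Minimax Optimal Simultaneous Perturbation-based Search\\ with Feasible Function Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known minimax rates for noisy zeroth-order optimization of highly smooth functions rely on measurements taken outside the constraint set. We determine the complexity when all measurements must be feasible, as they must be when the parameter is a probability vector. For smooth, strongly convex objectives with a bounded $(k+1)$-th derivative, $k\ge2$, the number of measurements needed for expected error $\eps$ on the $d$-dimensional simplex is
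\[
\Theta\Big(\min\Big\{d\,\eps^{-2-\frac1k},\ (d/\eps)^{\frac32+\frac1{2k}},\ d^{2+\frac1{2k}}\eps^{-1-\frac1k}\Big\}\Big).
\]
This holds for all $d\ge2$ and all $\eps$ below a constant, with constants that depend only on $k$. The unrestricted complexity is $\Theta(d^2\eps^{-1-1/k})$ for small $\eps$, so feasibility has a price that is polynomial in the dimension. The lower bound covers all adaptive randomized algorithms. The upper bound uses a new estimator that superposes many one-sided high-order differences in a single measurement. For an arbitrary convex body, we bound the high-accuracy complexity from both sides by an optimal design criterion of its tangent cones. The exact order of the dimension factor is $d^2$ for boxes and smooth bodies, $d^{2+1/(4k)}$ for density matrices, and $d^{2+1/(2k)}$ for the $\ell_1$ ball.
\end{abstract}

\section{Introduction}

Let $\Omega$ be a compact convex set of dimension $d$, and let $F$ be an unknown function. A simulation run at a parameter $\theta$ returns $y(\theta)=F(\theta)+\xi$, where $\xi$ is fresh noise. Using as few runs as possible, we wish to find $\widehat\theta\in\Omega$ with
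\begin{equation}\label{goal}
\E F(\widehat\theta)-\min_{\theta\in\Omega}F(\theta)\le\eps .
\end{equation}

The classical approach estimates $\nabla F$ by finite differences, either along the coordinates \cite{kw} or along a random direction, as in simultaneous perturbation stochastic approximation (SPSA) \cite{spall}. Fabian \cite{fabian} showed that additional smoothness can be used to reduce the bias. Polyak and Tsybakov \cite{pt} proved that, for strongly convex $F$ with a bounded $(k+1)$-th derivative, the optimal number of measurements grows like $\eps^{-1-1/k}$. The dependence on $d$ took much longer to settle. After \cite{bp,apt,ng}, Akhavan et al.\ \cite{acpt} obtained the upper bound $O(d^2\eps^{-1-1/k})$. Matching lower bounds were given recently by Zhang et al.\ \cite{zhang} and Loginov et al.\ \cite{loginov}.

These upper bounds perturb the current iterate symmetrically, and so they evaluate $F$ outside $\Omega$. In simulation optimization this is often impossible. A randomized policy or a routing rule cannot be simulated with negative probabilities. Feasible measurements can be arranged by projection or shrinking \cite{sadegh,fkm}, by barriers \cite{hl}, or, on the simplex, by Dirichlet perturbations \cite{lz,zm}. See also \cite{cubic} for general convex bodies. To our knowledge, none of these works gives the minimax complexity for highly smooth objectives, or shows that feasibility changes its dependence on the dimension.

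Our starting point is the generalized SPSA (GSPSA) family of Pachal, Bhatnagar and Prashanth \cite{pbp}. Its unbalanced members measure $F$ at $\theta,\theta+\delta U,\dots,\theta+k\delta U$ and have bias $O(\delta^k)$. In the unconstrained setting of \cite{pbp}, the balanced members perform better. At a corner of $\Omega$, however, only the unbalanced ones can be used. This raises two questions. Can one-sided measurements attain the unrestricted rate? If they cannot, what is the best rate, and which perturbations attain it?

We answer both questions completely for the simplex. At high accuracy we also answer them for the other sets in Table~\ref{tab}, and we give two-sided bounds for every convex body.

\begin{table}[h]
\centering
\caption{Order of the coefficient of $\eps^{-1-1/k}$ in the minimax complexity as $\eps\to0$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Measurements allowed in & Dimension factor & Source\\
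\midrule
the whole space & $d^2$ & \cite{acpt,zhang,loginov}\\
a box or a smooth convex body & $d^2$ & Corollary~\ref{cor}\\
the density matrices & $d^{2+1/(4k)}$ & Corollary~\ref{cor}\\
the $\ell_1$ ball & $d^{2+1/(2k)}$ & Corollary~\ref{cor}\\
the probability simplex & $d^{2+1/(2k)}$ & Theorems~\ref{thm:up} and \ref{thm:low}\\
\bottomrule
\end{tabular}
\end{table}

The extra factor has a simple origin. Near a vertex of the simplex, a feasible perturbation of Euclidean length $\delta$ can move only $O(\delta)$ units of mass. Spreading this mass over all coordinates gives a weak signal. Putting it on one coordinate gives a bias of order $\delta^k$ in each partial derivative, hence $\sqrt d\,\delta^k$ in norm. The best compromise perturbs about $d^{1/(2k)}$ coordinates at a time, each with its own high-order difference.

Section~\ref{sec:op} introduces the superposed estimator and bounds its bias. Section~\ref{sec:simplex} adapts it to the simplex and gives the algorithm. Section~\ref{sec:main} states the main results, and Section~\ref{sec:gen} treats other constraint sets. All proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:conc} concludes.

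\section{Superposed One-Sided Gradient Operator}\label{sec:op}

Fix an integer $k\ge2$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $k$, and $a\asymp b$ if also $b\lesssim a$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the operator norm of a matrix or multilinear form. We normalize the problem as in \cite{zhang}.

\begin{itemize}
\item[(A1)] $F$ is $(k+1)$-times continuously differentiable, and $I\preceq\nabla^2F\preceq3I$ everywhere.
\item[(A2)] $\|D^{k+1}F\|\le1$ everywhere.
\item[(A3)] $|\nabla F|\le3\diam\Omega$ on $\Omega$.
\item[(A4)] The noise variables are independent $\mathcal N(0,1)$, and are independent of the randomness of the algorithm.
\end{itemize}
Assumption (A3) follows from (A1) if the unconstrained minimizer lies in $\Omega$, but we do not require it to lie there. The upper bounds use only that the noise is independent and centered, with variance at most one.

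If $\Omega$ lies in a proper affine subspace, it makes no difference whether $F$ is defined on that subspace or on the whole space. Restriction preserves (A1)--(A3). So does composing with the orthogonal projection onto the subspace and adding the squared distance to it.

\subsection{The one-sided weights}

Let $\tau$ be the shift operator. The unbalanced GSPSA rule of \cite{pbp} truncates the series for $\log\tau$:
\[
\sum_{j=1}^k\frac{(-1)^{j+1}}{j}(\tau-1)^j=\sum_{l=0}^kc_l\tau^l .
\]
Substituting $\tau=e^t$ gives $\sum_lc_le^{lt}=t+O(t^{k+1})$. Let $r$ be uniform on $\{0,\frac1k,\dots,1\}$, and put $\kappa(l/k)=k(k+1)c_l$. Comparing Taylor coefficients gives
\begin{equation}\label{moments}
\E[\kappa(r)r^j]=\mathbf 1\{j=1\},\qquad j=0,1,\dots,k .
\end{equation}

\subsection{Superposing $q$ perturbations}

Let $\theta\in\Omega$, let $q\ge1$ be an integer, and let $(U,V)$ be a bounded pair of random vectors with
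\begin{equation}\label{feas}
\theta+qU\in\Omega\quad\text{almost surely.}
\end{equation}
Draw copies $(U_j,V_j)$, $1\le j\le q$, of this pair and copies $r_0,\dots,r_q$ of $r$, all independent. Define
\begin{equation}\label{est}
X=\theta+r_0\sum_{j=1}^qr_jU_j,\qquad
\widehat g=\kappa(r_0)\,\big(y(X)-y(\theta)\big)\,\frac1q\sum_{j=1}^q\kappa(r_j)V_j .
\end{equation}
The point $X$ is the average of the points $\theta+r_0r_jqU_j\in\Omega$, so it is feasible. The estimator uses two measurements, whatever the values of $k$ and $q$.

\begin{lemma}[Bias lemma]\label{lem:bias}
Assume (A1), (A2), (A4) and \eqref{feas}, and let $W=\sum_{j=2}^qr_jU_j$. Then
\begin{equation}\label{mean}
\E\widehat g=\E[VU^{\mathsf T}]\,\big(\nabla F(\theta)+b\big)+\E[V R(U)],
\end{equation}
where the vector $b$ and the function $R$ are deterministic and satisfy
\[
|b|\lesssim\E|W|^k,\qquad|R(u)|\lesssim|u|^{k+1},\qquad|\nabla R(u)|\lesssim|u|^k .
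\]
If $|F(X)-F(\theta)|\le6$ almost surely, then $\E\ip a{\widehat g}^2\lesssim\E\ip aV^2/q$ for every vector $a$.
\end{lemma}
\begin{proof}
See Section~\ref{pf:bias}.
\end{proof}

\begin{remark}
The size of the whole perturbation enters \eqref{mean} only through $b$, which is not amplified by the large weights $V$. The amplified term involves just one small summand $U$. This separation is the purpose of the construction.
\end{remark}

\begin{remark}
Estimator \eqref{est} is a randomized form of the general one-sided estimator of \cite{pbp}, with perturbation $\sum_jr_jU_j$ and weight $q^{-1}\sum_j\kappa(r_j)V_j$. In all the examples of \cite{pbp}, the weight is a scalar multiple of the perturbation. Here it is not. Giving each direction its own kernel is related to the product kernels of \cite{pt}.
\end{remark}

\section{Gradient Estimators on the Simplex}\label{sec:simplex}

Let $\Sd=\{\theta\in\R^{d+1}:\theta_i\ge0,\ \sum_i\theta_i=1\}$, with vertices $e_0,\dots,e_d$.

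\subsection{Choice of the perturbation}

Fix $\theta\in\Sd$ and a working accuracy $\eta\in(0,1]$. The map $\gamma\mapsto\gamma\sum_i\min(\theta_i,\gamma)$ increases continuously from $0$ to $1$ on $[0,1]$. Let $\gamma$ be the point where it equals $\eta$, and set
\begin{equation}\label{par}
\mu=\sum_i\min(\theta_i,\gamma)=\frac\eta\gamma,\qquad s=\frac\eta{\gamma^2},\qquad w=\gamma^{1/k},\qquad\delta=\eta^{1/(2k)} .
\end{equation}
Here $s$ is an effective support size of $\theta$, and $\gamma$ is the accuracy needed in each partial derivative. The lengths $w$ and $\delta$ will limit a single summand and the whole perturbation, respectively. Since $\gamma\le\mu\le\min\{1,(d+1)\gamma\}$, we have
\begin{equation}\label{rel}
1\le s\le\min\{d+1,1/\eta\},\qquad\mu=\sqrt{s\eta},\qquad w=\delta s^{-1/(2k)}\le\delta,\qquad w\mu=\delta^2\mu^{1-1/k}\le\delta^2 .
\end{equation}

The mass to be moved is taken from the vector $v$ with entries $v_i=\frac12(\min(\theta_i,\gamma)+\delta\theta_i)$. It satisfies $0\le v_i\le\theta_i$ and $|v|\le\frac12(\sqrt\eta+\delta)\le\delta$. Its total mass is $m=\frac12(\mu+\delta)$. Put $q=\lceil m/w\rceil$ and $h=m/q$. Since $m\ge w/2$, we have $w/2\le h\le w$.

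Given a set $A$ of coordinates and a scale $\lambda\in(0,1]$, let $I$ be uniform on $A$ and take
\[
U=\lambda h\,(e_I-v/m),\qquad V=\frac{|A|}{\lambda h}\,e_I .
\]
Then $\theta+qU=\theta-\lambda v+\lambda me_I\in\Sd$, so \eqref{feas} holds. We write $\textsc{Probe}(A,\lambda)$ for the average of $\lceil|A|/(\lambda^4\gamma^2wm)\rceil$ independent copies of \eqref{est} with this pair.

\subsection{Bias in the probe}

\begin{lemma}\label{lem:probe}
Assume (A1)--(A4) with $\Omega=\Sd$, and let $|A|\ge s$. The output of $\textsc{Probe}(A,\lambda)$ can be written as
\[
\widehat g_i=\nabla_iF(\theta)-\bar g+b_i+\zeta_i,\qquad i\in A,
\]
where the scalar $\bar g$ and the vector $b$ are deterministic, $|b|\lesssim\lambda\sqrt\eta$, and $\E\zeta_i^2\lesssim\lambda^2\gamma^2$.
\end{lemma}
\begin{proof}
See Section~\ref{pf:probe}.
\end{proof}
The common shift $\bar g$ is harmless, because the difference of two points of $\Sd$ has coordinate sum zero.

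\subsection{The algorithm}

Each iteration of Algorithm~\ref{alg} first selects a face of dimension $O(s)$ and then takes a projected gradient step onto that face. The selection is by repeated halving, an idea from median elimination for bandits \cite{emm}. It avoids the logarithm that a union bound over the coordinates would cost. The constants $\alpha\in(0,1)$ and $C_*$ depend only on $k$ and are fixed in Section~\ref{pf:up}.

\begin{algorithm}[h]
\KwIn{accuracy $\eps$ and any $\theta\in\Sd$.}
$\eta\leftarrow1$\;
\While{$C_*\eta>\eps$}{
Compute the parameters \eqref{par} for $(\theta,\eta)$\;
$H\leftarrow\{i:\theta_i>\gamma\}$, \ $A_0\leftarrow\{i:\theta_i\le\gamma\}$, \ $j\leftarrow0$\;
\While{$|A_j|\ge2s$}{
$\widehat g\leftarrow\textsc{Probe}(A_j,0.9^j)$\;
$A_{j+1}\leftarrow$ the $\lceil|A_j|/2\rceil$ indices in $A_j$ with smallest $\widehat g_i$; \ $j\leftarrow j+1$\;
}
$S\leftarrow H\cup A_j$, \ $\widehat g\leftarrow\textsc{Probe}(S,1)$\;
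$\theta\leftarrow\arg\min\{\ip{\widehat g}x+2|x-\theta|^2:\ x\in\Sd,\ x_i=0\text{ for }i\notin S\}$\;
$\eta\leftarrow(1-\alpha/2)\eta$\;
}
\KwOut{$\theta$.}
\caption{Superposed GSPSA on the simplex}\label{alg}
\end{algorithm}

\section{Main Results}\label{sec:main}

A \emph{feasible algorithm} chooses its measurement points and its output in $\Omega$. It may be adaptive and randomized, and its computation is unrestricted. Let $N_\Omega(\eps)$ be the least $n$ such that some feasible algorithm with at most $n$ measurements achieves \eqref{goal} for every $F$ satisfying (A1)--(A3), under the noise (A4). Define
\begin{equation}\label{rate}
T(d,\eps)=\min\Big\{d\,\eps^{-2-\frac1k},\ (d/\eps)^{\frac32+\frac1{2k}},\ d^{2+\frac1{2k}}\eps^{-1-\frac1k}\Big\}.
\end{equation}
The first term is the smallest for $\eps\ge1/d$, the second for $d^{-k/(k-1)}\le\eps\le1/d$, and the third for $\eps\le d^{-k/(k-1)}$.

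\begin{theorem}[Upper bound]\label{thm:up}
Assume (A1)--(A4) with $\Omega=\Sd$. For all $d\ge2$ and $0<\eps\le1$, Algorithm~\ref{alg} is feasible and achieves \eqref{goal}. On every run, the number of measurements is $\lesssim T(d,\eps)$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:up}.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:low}
There is $\eps_0>0$, depending only on $k$, such that $N_{\Sd}(\eps)\gtrsim T(d,\eps)$ for all $d\ge2$ and $0<\eps\le\eps_0$. Hence, in this range,
\[
N_{\Sd}(\eps)\asymp T(d,\eps).
\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:low}.
\end{proof}

\begin{remark}[The price of feasibility]\label{rem:price}
If measurements may leave the simplex, then $O(d^2\eps^{-1-1/k})$ of them suffice \cite{acpt}. For $\eps\le\min\{\eps_0,1/d\}$ this order is also necessary, as we note in Section~\ref{pf:low}. In that range, feasibility therefore multiplies the complexity by a factor of exact order
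\[
\min\big\{(d\eps)^{-\frac{k-1}{2k}},\ d^{\frac1{2k}}\big\}.
\]
For example, with a bounded third derivative and small $\eps$, the complexity rises from $d^2\eps^{-3/2}$ to $d^{9/4}\eps^{-3/2}$.
\end{remark}

\begin{remark}
The hard objectives satisfy (A1) and (A2) on the whole space, and their unconstrained minimizers lie in $\Sd$. The loss is caused only by the restriction on where they may be measured.
\end{remark}

\section{Generalization to Other Constraint Sets}\label{sec:gen}

Let $\Omega\subset\R^d$ be compact and convex, with nonempty interior, and let $B$ be the closed unit ball. For $x\in\Omega$, let $K_x$ be the intersection of $B$ with the closed tangent cone of $\Omega$ at $x$. For a distribution $\pi$ on $K_x$, let $\Sigma_\pi$ be its covariance matrix. Let $\spr(\pi)$ be its spread constant \cite{abs}, that is, the supremum of the variances under $\pi$ of the $1$-Lipschitz functions on $B$. Define
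\begin{align*}
\Phi(\Omega)&=\sup_{x\in\Omega}\ \inf_{\pi}\ \tr\Sigma_\pi^{-1},\\
\Psi(\Omega)&=\sup_{x\in\Omega}\ \inf_{\pi}\ \tr\Sigma_\pi^{-1}\cdot\big(\spr(\pi)\,\|\Sigma_\pi^{-1}\|\big)^{1/(2k)},
\end{align*}
where $\pi$ ranges over the distributions on $K_x$ with nonsingular covariance. The inner problem in $\Phi$ is the $A$-optimal design problem for the slope of a linear regression on $K_x$ \cite{puk}.

Every $K_x$ contains a ball whose radius does not depend on $x$, so $\Phi(\Omega)<\infty$. Also $\tr\Sigma_\pi\le1$ and $\|\Sigma_\pi\|\le\spr(\pi)\le1$. It follows that
\begin{equation}\label{sand}
d^2\le\Phi(\Omega)\le\Psi(\Omega)\le\Phi(\Omega)^{1+1/(2k)} .
\end{equation}

\begin{theorem}[General convex bodies]\label{thm:gen}
For every such $\Omega$,
\[
\Phi(\Omega)\ \lesssim\ \liminf_{\eps\to0}\eps^{1+1/k}N_\Omega(\eps)\ \le\ \limsup_{\eps\to0}\eps^{1+1/k}N_\Omega(\eps)\ \lesssim\ \Psi(\Omega).
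\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:gen}.
\end{proof}

\begin{corollary}\label{cor}
Let $d\ge3$. Both limits in Theorem~\ref{thm:gen} are
\begin{enumerate}
\item[(a)] $\asymp d^2$ if every tangent cone of $\Omega$ contains a rotated orthant, as it does for boxes and for bodies with smooth boundary;
\item[(b)] $\asymp d^{2+1/(2k)}$ if $\Omega$ is the unit $\ell_1$ ball;
\item[(c)] $\asymp d^{2+1/(4k)}$ if $\Omega$ is the set of real positive semidefinite $(p+1)\times(p+1)$ matrices of trace one, with the Frobenius norm and $d=p(p+3)/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Section~\ref{pf:cor}.
\end{proof}

\begin{remark}
In all three cases $\Phi\asymp d^2$, while the complexity has the order of $\Psi$. The design criterion alone therefore does not determine the complexity. Without superposition, that is, with $q=1$ and a smaller perturbation radius, our argument gives the exponent $1/k$ in place of $1/(2k)$ in $\Psi$.
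\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:bias}}\label{pf:bias}

The noise is centered and $\E\kappa(r_0)=0$, so neither the noise nor $F(\theta)$ contributes to $\E\widehat g$. Put $Z=\theta+r_0W$. By symmetry among the $q$ summands,
\[
\E\widehat g=\E\big[\kappa(r_0)\kappa(r_1)V_1F(Z+r_0r_1U_1)\big].
\]
Let $Q_z(u)=F(z+u)-\sum_{l=0}^kD^lF(z)[u,\dots,u]/l!$ be the Taylor remainder. By (A2), $|Q_z(u)|\le|u|^{k+1}$ and $|\nabla Q_z(u)|\le|u|^k$. Define
\[
R(u)=\E\big[\kappa(r_0)\kappa(r_1)Q_Z(r_0r_1u)\big].
\]
This function has the stated bounds, because $|\kappa|\lesssim1$ and $0\le r_j\le1$.

Expand $F$ around $Z$ and average over $r_1$. By \eqref{moments}, only the linear Taylor term and the remainder survive. Since $(U_1,V_1)$ is independent of $(r_0,r_1,W)$, we obtain
\[
\E\widehat g=\E[VU^{\mathsf T}]\ \E\big[\kappa(r_0)\,r_0\nabla F(\theta+r_0W)\big]+\E[VR(U)].
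\]
Now expand $\nabla F(\theta+r_0W)$ around $\theta$ to degree $k-1$. The remainder has norm at most $|W|^k$. The term of degree $l$ is multiplied by $\E[\kappa(r_0)r_0^{l+1}]=\mathbf 1\{l=0\}$. This proves \eqref{mean} and the bound on $b$.

Given the perturbations, $y(X)-y(\theta)$ has second moment at most $38$. Hence
\[
\E\ip a{\widehat g}^2\lesssim\E\Big(\frac1q\sum_{j=1}^q\kappa(r_j)\ip a{V_j}\Big)^2\lesssim\frac{\E\ip aV^2}q ,
\]
because the summands are independent and centered. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}\label{pf:probe}

We first bound $W$. Let $I_1,\dots,I_q$ be the sampled coordinates, and put $L=|\sum_{j=1}^qe_{I_j}|$. Since $0\le r_j\le1$ and $qh=m$,
\[
|W|\le\lambda hL+\lambda|v| .
\]
We have $\E L^2\le q+q^2/|A|$. Changing one index changes $L$ by at most $\sqrt2$. The bounded differences inequality \cite{blm} therefore gives $\Pr(L\ge\E L+t)\le e^{-t^2/q}$ for $t\ge0$, and so $(\E L^k)^{1/k}\lesssim\sqrt q+q/\sqrt{|A|}$. By \eqref{rel} and $|A|\ge s$,
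\[
h\sqrt q=\sqrt{hm}\le\sqrt{wm}\le\delta,\qquad\frac{hq}{\sqrt{|A|}}\le\frac{\mu+\delta}{2\sqrt s}\le\frac{\sqrt\eta+\delta}2\le\delta .
\]
Thus the vector $b$ of Lemma~\ref{lem:bias} satisfies $|b|\lesssim(\lambda\delta)^k\le\lambda\sqrt\eta$.

For $i\in A$, the $i$-th coordinate of \eqref{mean} equals
\[
\nabla_iF(\theta)+b_i-\bar g+\frac{R(\lambda h(e_i-v/m))}{\lambda h},\qquad\text{where }\ \bar g=\ip{v/m}{\nabla F(\theta)+b}.
\]
Since $|e_i-v/m|\le\sqrt2$, the last term has absolute value $\lesssim(\lambda h)^k\le\lambda\gamma$. By (A3), $F$ varies by at most $6$ on $\Sd$. The $i$-th coordinate of one copy of \eqref{est} therefore has variance
\[
\lesssim\frac{|A|}{\lambda^2h^2q}\le\frac{2|A|}{\lambda^2wm}.
\]
Averaging reduces this to $\lesssim\lambda^2\gamma^2$. Let $\zeta_i$ be the sum of the term involving $R$ and the centered sampling error. \qed

\subsection{Proof of Theorem~\ref{thm:up}}\label{pf:up}

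Consider one iteration, conditionally on its starting point $\theta$. Write $g=\nabla F(\theta)$, let $\theta^+$ be the next iterate, and let $J$ be the number of halving rounds. The number $J$ and the sizes $|A_j|$ are deterministic. For $j<J$ we have $|A_j|\ge2$, and hence
\begin{equation}\label{sizes}
|A_j|\le2^{1-j}(d+1),\qquad s\le|A_{j+1}|\le\tfrac23|A_j| .
\end{equation}
Also $|H|\le\mu/\gamma=s$. If $J=0$, then $S$ contains all $d+1\ge s$ coordinates. In every case $s\le|S|\le3s$, so Lemma~\ref{lem:probe} applies to each probe, conditionally on the earlier ones.

\emph{Step 1: Cost of an iteration.} Since $0.9^{-4}<2$, it follows from \eqref{sizes} that the number of measurements is $\lesssim T_s(\eta)$, where
\begin{equation}\label{Ts}
T_s(\eta):=\frac d{\gamma^2w(\mu+\delta)}=\frac{d\,s^{1+1/(2k)}}{\eta\,\delta\,(\sqrt{s\eta}+\delta)} .
\end{equation}
The last expression increases with $s$. At $s=1/\eta$ it is $\asymp d\eta^{-2-1/k}$. At $s=d$ it is $\asymp$ the smaller of the last two terms in $T(d,\eta)$. Therefore
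\begin{equation}\label{Tmax}
T_s(\eta)\asymp T(d,\eta)\quad\text{when }s\asymp\min\{d,1/\eta\}.
\end{equation}
By \eqref{rel}, every iteration costs $\lesssim T(d,\eta)$ measurements.

\emph{Step 2: The selected face contains a good point.} Fix $z\in\Sd$ and put $\rho=\sqrt\eta+|z-\theta|$. Let $\nu$ be the mass of $z$ on $A_0$, and let a subscript $A_0$ denote restriction to those coordinates. The mass of $\theta$ on $A_0$ is at most $\mu$, and $|\theta_{A_0}|^2\le\gamma\mu=\eta$. Hence
\[
\nu\le\mu+\sum_{i\in H}(\theta_i-z_i)\le\sqrt s\,\rho,\qquad|z_{A_0}|\le\rho .
\]
Put $z^0=z$. Obtain $z^{j+1}$ from $z^j$ by collecting its mass on $A_j\setminus A_{j+1}$ and spreading that mass evenly over $A_{j+1}$. Each $z^j$ lies in $\Sd$, agrees with $z$ on $H$, and has its remaining mass $\nu$ on $A_j$. In particular, $z^J$ is supported on $S$. Further,
\[
|z^{j+1}_{A_0}|\le|z^j_{A_0}|+\nu|A_{j+1}|^{-1/2},
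\]
and $\sum_{j<J}|A_{j+1}|^{-1/2}\lesssim s^{-1/2}$ by \eqref{sizes}. Consequently, on every run and for every $j$,
\begin{equation}\label{znorm}
|z^j_{A_0}|\lesssim\rho,\qquad|z^j-\theta|\lesssim\rho .
\end{equation}

Let $\widehat g$ be the probe of round $j$, with errors $b$ and $\zeta$, and put $\Delta=z^{j+1}-z^j$. Mass moves only to coordinates with no larger estimate, so $\ip{\widehat g}\Delta\le0$. The vector $\Delta$ is supported on $A_j$, has sum zero, and satisfies $|\Delta_i|\le z_i^j+2\nu/|A_j|$. Thus
\[
\ip g\Delta\le|b|\,|\Delta|+\sum_{i\in A_j}|\zeta_i|\Big(z_i^j+\frac{2\nu}{|A_j|}\Big).
\]
The factors in parentheses are determined before round $j$, and they sum to $3\nu$. By Lemma~\ref{lem:probe}, \eqref{znorm} and $\gamma\sqrt s=\sqrt\eta$,
\[
\E\ip g\Delta\lesssim0.9^j(\sqrt\eta\,\rho+\gamma\nu)\lesssim0.9^j\sqrt\eta\,\rho .
\]
Summing over $j$ gives
\begin{equation}\label{zlin}
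\E\ip g{z^J-z}\lesssim\rho^2 .
\end{equation}

\emph{Step 3: Descent.} Let $e=(b_i+\zeta_i)_{i\in S}$ be the error of the final probe. Then $\E|e|^2\lesssim\eta+s\gamma^2=2\eta$. Comparing $\theta^+$ with $z^J$ in the minimization that defines $\theta^+$, we get
\[
\ip g{\theta^+-\theta}+2|\theta^+-\theta|^2\le\ip g{z^J-\theta}+2|z^J-\theta|^2+|e|\big(|\theta^+-\theta|+|z^J-\theta|\big).
\]
By (A1) and Young's inequality,
\begin{equation}\label{desc}
F(\theta^+)-F(\theta)\le\ip g{\theta^+-\theta}+\tfrac32|\theta^+-\theta|^2\le\ip g{z^J-\theta}+\tfrac52|z^J-\theta|^2+|e|^2 .
\end{equation}
Together with \eqref{znorm} and \eqref{zlin}, this gives a constant $C\ge1$, depending only on $k$, such that
\[
\E F(\theta^+)-F(\theta)\le\ip g{z-\theta}+C|z-\theta|^2+C\eta .
\]
Let $\theta^*$ minimize $F$ on $\Omega$. Set $\alpha=1/(2C)$ and take $z=\theta+\alpha(\theta^*-\theta)$. Strong convexity gives $\ip g{\theta^*-\theta}+\frac12|\theta^*-\theta|^2\le F(\theta^*)-F(\theta)$. Therefore
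\begin{equation}\label{contr}
\E F(\theta^+)-F(\theta^*)\le(1-\alpha)\big(F(\theta)-F(\theta^*)\big)+C\eta .
\end{equation}

\emph{Step 4: Iteration.} Put $\eta_t=(1-\alpha/2)^t$ and $C_*=\max\{6,2C/\alpha\}$. The initial error is at most $6$. By \eqref{contr} and induction, the expected error after $t$ iterations is at most $C_*\eta_t$. Hence the output satisfies \eqref{goal}. Every executed iteration has $\eta_t>\eps/C_*$. For $a\ge1$ we have $a^{-3}T(d,\eta)\le T(d,a\eta)\le a^{-1}T(d,\eta)$. The costs from Step 1 are thus dominated by a geometric series with sum $\lesssim T(d,\eps)$. \qed

\subsection{Two lemmas for the lower bounds}

The first lemma combines Assouad's method with the bandit argument of \cite{auer} and a stopping device as in \cite[Ch.~24]{ls}.

\begin{lemma}\label{lem:test}
Let $p\ge2$, and let $F_a=F_0+\sum_{j=1}^sf_{j,a_j}$ for $a\in\{1,\dots,p\}^s$. Let $\omega_1,\dots,\omega_s\ge0$ sum to one, and suppose that
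\[
\sum_{j=1}^s\frac{\omega_j}p\sum_{i=1}^pf_{j,i}(x)^2\le\iota
\]
at every point $x$ where a measurement is allowed. Let $a$ be uniform, and let $\widehat a$ be computed from at most $n$ adaptive measurements of $F_a$ under (A4). If $n\iota\le1/128$, then $\sum_j\omega_j\Pr(\widehat a_j\ne a_j)\ge1/4$.
\end{lemma}
\begin{proof}
Let $x_t$ be the measurement points, and put $L_j=\sum_tp^{-1}\sum_if_{j,i}(x_t)^2$. On every run $\sum_j\omega_jL_j\le1/128$. Hence the indices $j$ with $L_j>1/16$ have total weight at most $1/8$.

Fix $j$ and all entries of $a$ other than $a_j$. Modify the algorithm so that it halts, with an arbitrary output, just before a measurement that would take $L_j$ above $1/16$. Let $P_i$ be the law of the modified run when $a_j=i$. Let $P_0$ be its law when the $j$-th summand is deleted from $F_a$. The chain rule for relative entropy gives
\[
\frac1p\sum_{i=1}^p\mathrm{KL}(P_0\|P_i)=\frac12\E_{P_0}L_j\le\frac1{32}.
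\]
By the inequalities of Pinsker and Jensen, $p^{-1}\sum_iP_i(\widehat a_j=i)\le1/p+1/8\le5/8$. The modified and original runs agree whenever the original one has $L_j\le1/16$. Thus the original algorithm satisfies $\Pr(\widehat a_j=a_j,\ L_j\le1/16)\le5/8$. Its expected weight of correct entries is at most $5/8+1/8=3/4$.
\end{proof}

Fix a smooth function $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $0<w\le\delta\le1$, put
\[
\chi(y)=\chi_0(|y|^2/\delta^2),\qquad\psi_w(t)=t\,\chi_0(t^2/w^2).
\]
Then $\psi_w(t)=t$ for $|t|\le w$, and
\begin{equation}\label{psi}
\psi_w(t)^2\le\min\{t^2,\ 2w|t|\},\qquad|\psi_w^{(l)}|\lesssim w^{1-l}\quad(1\le l\le k+1).
\end{equation}
The radial cutoff $\chi$ is taken from the unrestricted lower bound of \cite{zhang}. The new ingredient is the second cutoff $\psi_w$, which acts on each coordinate at a smaller scale.

\begin{lemma}\label{lem:local}
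Let $P$ be smooth, with $P(0)=0$ and $\|D^lP\|\le C_0\delta^{k+1-l}$ for $1\le l\le k+1$. There is $c\in(0,1)$, depending only on $k$ and $C_0$, such that
\begin{equation}\label{hard}
F(x)=|x-\hat x|^2-2c\,\chi(x-\bar x)P(x-\bar x)
\end{equation}
satisfies (A1) and (A2) for all $\hat x$ and $\bar x$. Suppose also that, for some vector $z$, the point $x^*=\hat x+cz$ satisfies $x^*\in\Omega$, $|x^*-\bar x|<\delta$ and $\nabla P(x^*-\bar x)=z$. Then (A3) holds, and $F(x)-\min_\Omega F\ge\frac12|x-x^*|^2$ for all $x$.
\end{lemma}
\begin{proof}
On $\{|y|\le2\delta\}$, the first two derivatives of $|y|^2/\delta^2$ have norms at most $4/\delta$ and $2/\delta^2$, and the higher ones vanish. The chain rule gives $\|D^l\chi\|\lesssim\delta^{-l}$ for $l\le k+1$, with no dependence on the dimension. On the same set, $|P|\le2C_0\delta^{k+1}$. Leibniz's rule now gives $\|D^l(\chi P)\|\lesssim C_0\delta^{k+1-l}\le C_0$ for $l\le k+1$. Choose $c$ so that the derivatives of $2c\chi P$ of orders $2$ and $k+1$ have norm at most one. This gives (A1) and (A2). The further hypotheses give $\nabla F(x^*)=0$, and the remaining claims follow from (A1).
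\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}\label{pf:low}

Let $\eta\in(0,1]$, and put
\[
s=\min\{\lfloor d/2\rfloor,\lfloor1/\eta\rfloor\},\qquad p=\lfloor d/s\rfloor\ge2,\qquad\gamma=\sqrt{\eta/s}.
\]
As before, let $\mu=s\gamma=\sqrt{s\eta}\le1$, $w=\gamma^{1/k}$ and $\delta=\eta^{1/(2k)}$. Choose $s$ disjoint groups of $p$ coordinates from $\{1,\dots,d\}$, and let $a_j$ be an unknown coordinate of group $j$. Define $F_a$ by \eqref{hard} with
\[
P(y)=\gamma\sum_{j=1}^s\psi_w(y_{a_j}),\qquad\hat x=\bar x=(1-c\mu)e_0 .
\]

\emph{Admissibility.} By \eqref{psi}, $|\nabla P|\lesssim\gamma\sqrt s=\delta^k$. For $l\ge2$ the form $D^lP$ is diagonal, so its operator norm is the largest absolute value of its entries. For $2\le l\le k+1$ this is
\[
\lesssim\gamma w^{1-l}=w^{k+1-l}\le\delta^{k+1-l}.
\]
The point $x^*_a=\bar x+c\gamma\sum_je_{a_j}$ lies in $\Sd$. Moreover $c\gamma<w$ and $c\gamma\sqrt s<\delta$. Hence Lemma~\ref{lem:local} applies with $z=\gamma\sum_je_{a_j}$, and $c$ depends only on $k$.

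\emph{Information in a feasible measurement.} If $x\in\Sd$ and $\chi(x-\bar x)\ne0$, then $x_0\ge1-c\mu-2\delta$. Therefore
\begin{equation}\label{key}
\sum_{i=1}^d\psi_w(x_i)^2\le2w\sum_{i=1}^d|x_i|\le2w(1-x_0)\le2w(\mu+2\delta).
\end{equation}
This is the only place where feasibility is used. Take $\omega_j=1/s$ in Lemma~\ref{lem:test}. Since $sp\ge d/2$, its hypothesis holds with
\[
\iota=\frac{8c^2\gamma^2w(\mu+2\delta)}{sp}\lesssim\frac1{T_s(\eta)} .
\]

\emph{From testing to optimization.} Given the output $\widehat\theta$, let $\widehat a_j$ be the index of a largest coordinate of $\widehat\theta$ in group $j$. If $\widehat a_j\ne a_j$, then group $j$ contributes at least
\[
\widehat\theta_{\widehat a_j}^{\,2}+(\widehat\theta_{a_j}-c\gamma)^2\ge c^2\gamma^2/2
\]
to $|\widehat\theta-x_a^*|^2$. So if $n\le1/(128\iota)$, the expected optimization error, averaged over $a$, is at least
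\[
\frac12\cdot\frac s4\cdot\frac{c^2\gamma^2}2=\frac{c^2\eta}{16}.
\]
Take $\eps_0=c^2/32$ and $\eta=\eps/\eps_0$. This error then exceeds $\eps$, and \eqref{Tmax} gives
\[
N_{\Sd}(\eps)\gtrsim T_s(\eta)\asymp T(d,\eta)\asymp T(d,\eps).
\]

Finally, suppose that measurements are unrestricted. In place of \eqref{key} we still have $\sum_{i\ge1}\psi_w(x_i)^2\le4\delta^2$ wherever $\chi(x-\bar x)\ne0$. The same argument gives a lower bound of order $ds/(\eta\delta^2)$. For $\eps\le1/d$ this is $\asymp d^2\eps^{-1-1/k}$, as claimed in Remark~\ref{rem:price}. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}\label{pf:gen}

\emph{Upper bound.} For each $x\in\Omega$, choose a distribution on $K_x$ whose value in the definition of $\Psi$ is at most $2\Psi(\Omega)$. Contract it by a factor of two towards an interior point of $K_x$, and call the result $\pi_x$. The contraction divides both the covariance and the spread constant by four, so $\pi_x$ has value at most $8\Psi(\Omega)$.

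The support of $\pi_x$ is a compact subset of the interior of the tangent cone. That interior is the increasing union of the open sets $t(\operatorname{int}\Omega-x)$, $t>0$. Hence there is $\delta_x>0$ such that $\theta+\delta_x\operatorname{supp}\pi_x\subset\Omega$ for all $\theta$ near $x$. For $\theta\in\Omega$, convexity allows any smaller radius too. A finite cover of $\Omega$ now gives $\delta_0>0$ and assigns to each $\theta\in\Omega$ one of finitely many distributions $\pi$, such that
\[
\theta+\delta\operatorname{supp}\pi\subset\Omega\qquad\text{for all }0<\delta\le\delta_0 .
\]
We may assume that $\delta_0\le\min\{1,2/\diam\Omega\}$.

Let $\eta\le\delta_0^{2k}$ and $\delta=\eta^{1/(2k)}$. With $Y\sim\pi$ and $\Sigma=\Sigma_\pi$, use \eqref{est} with
\[
q=\big\lceil(\spr(\pi)\|\Sigma^{-1}\|)^{1/(2k)}\big\rceil,\qquad U=\frac\delta qY,\qquad V=\frac q\delta\Sigma^{-1}(Y-\E Y).
\]
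Then \eqref{feas} holds, $\E[VU^{\mathsf T}]=I$, $|W|\le\delta$, and $|F(X)-F(\theta)|\le6$. The function $y\mapsto R(\delta y/q)$ has Lipschitz constant $\lesssim(\delta/q)^{k+1}$ on $B$. Since $V$ is centered, the Cauchy--Schwarz inequality gives, for each unit vector $a$,
\[
\big|\E[\ip aV R(U)]\big|\lesssim\frac q\delta\|\Sigma^{-1}\|^{1/2}\Big(\frac\delta q\Big)^{k+1}\spr(\pi)^{1/2}\le\delta^k .
\]
By Lemma~\ref{lem:bias}, the bias has norm $\lesssim\sqrt\eta$, and $\E|\widehat g|^2\lesssim q\tr\Sigma^{-1}/\delta^2\lesssim\Psi(\Omega)/\delta^2$. An average of $\lceil\Psi(\Omega)\eta^{-1-1/k}\rceil$ copies therefore has mean squared error $\lesssim\eta$.

With this average as $\widehat g$, let $\theta^+$ minimize $\ip{\widehat g}x+2|x-\theta|^2$ over $\Omega$. Then \eqref{desc} holds with $z^J$ replaced by any $z\in\Omega$, and \eqref{contr} follows as before. The initial error is at most $G=3(\diam\Omega)^2$. Iterate with $\eta_t=\min\{\delta_0^{2k},G(1-\alpha/2)^t\}$. After $t$ steps the expected error is at most $C_*G(1-\alpha/2)^t$, and we stop when this is at most $\eps$. The steps with $\eta_t=\delta_0^{2k}$ have a total cost that is bounded independently of $\eps$. The other steps together cost $\lesssim\Psi(\Omega)\eps^{-1-1/k}$.

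\emph{Lower bound.} Fix $\bar x\in\Omega$. The second moment matrices of the distributions on $K_{\bar x}$ form a compact convex set that contains a positive definite matrix. Let $M$ minimize $\tr M^{-1}$ over its positive definite members, and put $\phi=\tr M^{-1}$. The derivative of the criterion in the direction $uu^{\mathsf T}-M$ is nonnegative. This gives the usual equivalence condition of optimal design \cite{puk}:
\begin{equation}\label{equiv}
|M^{-1}u|^2\le\phi\qquad(u\in K_{\bar x}).
\end{equation}
An equal mixture of the optimal distribution and the point mass at $0$ has covariance at least $M/4$. Hence $\inf_\pi\tr\Sigma_\pi^{-1}\le4\phi$.

Work in an orthonormal eigenbasis of $M$, with eigenvalues $\beta_j$. Put $\omega_j=1/(\beta_j\phi)$, so that $\sum_j\omega_j=1$. Fix an interior point $x^\circ$ of $\Omega$. For $a\in\{\pm1\}^d$, define $F_a$ by \eqref{hard} with
\[
P(y)=\ip{z_a}y,\qquad z_a=\delta^k(a_j\sqrt{\omega_j})_{j\le d},\qquad\hat x=\bar x+\delta^{3/2}(x^\circ-\bar x).
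\]
The set $\Omega$ contains a ball around $\hat x$ of radius proportional to $\delta^{3/2}$, while $|z_a|=\delta^k\le\delta^2$. So Lemma~\ref{lem:local} applies for all sufficiently small $\delta$.

Let $x\in\Omega$ and $y=x-\bar x$. If $\chi(y)\ne0$, then $y/(2\delta)\in K_{\bar x}$. By \eqref{equiv},
\[
\sum_j\omega_j\big(2c\delta^k\sqrt{\omega_j}\,\chi(y)y_j\big)^2=\frac{4c^2\delta^{2k}\chi(y)^2|M^{-1}y|^2}{\phi^2}\le\frac{16c^2\delta^{2k+2}}\phi=:\iota .
\]
Estimate $a_j$ by the sign of $(\widehat\theta-\hat x)_j$. A wrong sign contributes at least $c^2\delta^{2k}\omega_j$ to the squared distance from the minimizer. By Lemma~\ref{lem:test}, the average error is at least $c^2\delta^{2k}/8$ whenever $n\le1/(128\iota)$. Taking $\delta^{2k}=16\eps/c^2$ gives $N_\Omega(\eps)\gtrsim\phi\,\eps^{-1-1/k}$ for all sufficiently small $\eps$. Let $\eps\to0$, and then take the supremum over $\bar x$. \qed

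\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}

We use two standard Poincar\'e inequalities $\operatorname{Var}f\le C\,\E|\nabla f|^2$. For the uniform distribution on a cube of side $\ell$ one may take $C=\ell^2$, in every dimension. For the uniform distribution on the unit sphere of $\R^{p+1}$ one may take $C=1/p$.

\emph{(a)} Each $K_x$ contains a cube of side $d^{-1/2}$. The uniform distribution on it has covariance $I/(12d)$ and spread constant at most $1/d$. So $\Psi\lesssim d^2$. The lower bound follows from \eqref{sand} and Theorem~\ref{thm:gen}.

\emph{(b)} Let $\pi$ be the law of $(Z-x)/2$, where $Z$ is a uniformly chosen vertex. Its covariance is $I/(4d)$, so $\Psi\lesssim d^{2+1/(2k)}$. For the lower bound, $\mathcal S_{d-1}$ is a facet of the $\ell_1$ ball of $\R^d$, and \eqref{key} holds on the whole ball. The proof of Theorem~\ref{thm:low} therefore applies unchanged, with $d-1$ in place of $d$.

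\emph{(c)} Let $\pi$ be the law of $(uu^{\mathsf T}-x)/\sqrt2$, where $u$ is uniform on the unit sphere of $\R^{p+1}$. It is supported on $K_x$. On the traceless symmetric matrices its covariance is $I/((p+1)(p+3))$. The map $u\mapsto uu^{\mathsf T}/\sqrt2$ is $1$-Lipschitz on the sphere, so $\spr(\pi)\le1/p$. Hence $\Psi\lesssim d^2p^{1/(2k)}\asymp d^{2+1/(4k)}$.

For the lower bound, take $\bar x=e_0e_0^{\mathsf T}$ and $x^\circ=I/(p+1)$, and define $\hat x$ as in Section~\ref{pf:gen}. For a symmetric matrix $Y$, let $Y'$ be obtained by setting its row and column $0$ to zero. Let $E_1,\dots,E_s$ be the matrices $(e_ie_l^{\mathsf T}+e_le_i^{\mathsf T})/\sqrt2$ with $1\le i<l\le p$, so that $s\asymp d$. For $a\in\{\pm1\}^s$, define $F_a$ by \eqref{hard} with
\[
P(Y)=\tr\big(Z_a\psi_w(Y')\big),\qquad Z_a=\frac{\delta^k}{\sqrt s}\sum_ja_jE_j,\qquad w=\delta p^{-1/(2k)},
\]
where $\psi_w$ acts on eigenvalues. A symmetric $p\times p$ matrix with zero diagonal and independent random signs above it has expected operator norm $O(\sqrt p)$ \cite[Sec.~4.4]{ver}. By Markov's inequality, at least $7/8$ of the vectors $a$ satisfy $\|Z_a\|\lesssim\delta^k/\sqrt p=w^k$. Call these vectors good.

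By Fourier inversion, $\psi_w(Y')=w\int\varphi(t)e^{\mathrm itY'/w}dt$ for a fixed Schwartz function $\varphi$. By Duhamel's formula, the $l$-th derivative of $e^{\mathrm itY'/w}$ in directions $H_1,\dots,H_l$ is $(\mathrm it/w)^l$ times an average of products of $H_1',\dots,H_l'$ interlaced with unitary matrices. For directions of unit Frobenius norm, such a product has Frobenius norm at most one if $l=1$, and trace norm at most one if $l\ge2$. For good $a$ it follows that
\[
|\nabla P|\lesssim|Z_a|=\delta^k,\qquad\|D^lP\|\lesssim\|Z_a\|w^{1-l}\lesssim\delta^{k+1-l}\quad(2\le l\le k+1).
\]
The matrix $Z_a$ is traceless, and $\hat x\succeq\delta^{3/2}I/(p+1)$. For small $\delta$, the point $\hat x+cZ_a$ therefore lies in $\Omega$, at distance less than $w$ from $\bar x$. In that neighborhood $P(Y)=\tr(Z_aY)$. Thus Lemma~\ref{lem:local} applies to every good $a$.

Let $x\in\Omega$ and $Y=x-\bar x$, with $\chi(Y)\ne0$. Then $Y'\succeq0$ and $\tr Y'=1-x_{00}\le2\delta$. By \eqref{psi},
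\[
\sum_j\big(\tr(E_j\psi_w(Y'))\big)^2\le|\psi_w(Y')|^2\le4w\delta .
\]
So Lemma~\ref{lem:test} applies to the whole family, with $\omega_j=1/s$ and $\iota=16c^2\delta^{2k+1}w/s^2$. Estimate $a_j$ by the sign of $\tr(E_j(\widehat\theta-\hat x))$. If $n\le1/(128\iota)$, the expected fraction of wrong signs is at least $1/4$. The vectors that are not good contribute at most $1/8$ to this expectation. Hence some good $a$ has expected optimization error at least $c^2\delta^{2k}/16$. Taking $\delta^{2k}=32\eps/c^2$ gives
\[
N_\Omega(\eps)\gtrsim s^2p^{1/(2k)}\eps^{-1-1/k}\asymp d^{2+1/(4k)}\eps^{-1-1/k}
\]
for all sufficiently small $\eps$. \qed

\section{Conclusions}\label{sec:conc}

We determined the minimax complexity of highly smooth, strongly convex optimization from feasible noisy measurements on the simplex, jointly in the dimension and the accuracy. It has three regimes, and in two of them it exceeds the unrestricted complexity. Superposed one-sided GSPSA differences attain it. At high accuracy, the same estimator is optimal on boxes, smooth bodies, the $\ell_1$ ball and the density matrices.

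Two questions remain open. For a general convex body, our bounds can differ by a factor of up to $\Phi(\Omega)^{1/(2k)}$, and we do not know the exact order. We have also not optimized the dependence on $k$, which is exponential for the equally spaced weights used here.

\end{document}
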